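# Rigidity and sharp Hölder thresholds for generalized $f$-projections onto moving sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existence results and error bounds for inverse mixed quasi-variational inequalities assume that the generalized $f$-projection onto a moving convex set $K(x)$ is Lipschitz in $x$. We ask how much motion such an assumption permits. In a separable Hilbert space of dimension at least two, let $f$ range over the convex functions with a prescribed Lipschitz bound and a prescribed $C^{1,\beta}$ bound, $0\le\beta<1$; no smoothness is required when $\beta=0$. For a Baire-typical $f$ we prove the following. If the projection is Hölder in $x$, uniformly on bounded sets, with exponent greater than $\max\{3/4,(1+\beta)/2\}$, then $K$ is constant, or its values are points and intervals sliding along their own lines. For a moving set of any other kind that is fixed before $f$ is chosen, the threshold is $(1+\beta)/2$. Neither threshold can be lowered.

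**Keywords:** generalized $f$-projection operator; moving set; inverse mixed quasi-variational inequality; Hölder continuity; Baire category

## 1 Introduction

Contraction arguments for quasi-variational inequalities usually require the metric projection onto $K(x)$ to be Lipschitz in $x$. This condition was used by Noor and Oettli [1] and by Nesterov and Scrimali [2], and for inverse problems by Aussel *et al.* [3]. It remains in use [4]. Its standard example is a translated set $K(x)=m(x)+C$ with $m$ Lipschitz.

Li and Zou [5] introduced the inverse mixed quasi-variational inequality (IMQVI), which asks for $x$ with $Ax\in K(x)$ and
$$\langle g(x),y-Ax\rangle+\rho f(y)-\rho f(Ax)\ge0,\quad\forall y\in K(x).\tag{1.1}$$
Their existence theorem and error bounds impose the analogous condition on the generalized $f$-projection of Wu and Huang [6]:
$$\|P^{f,\rho}_{K(x)}z-P^{f,\rho}_{K(y)}z\|\le k\|x-y\|.\tag{1.2}$$
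In [5, Theorem 3.1], they derive (1.2) for bounded sets of $z$ and every Lipschitz convex $f$, assuming in particular the Hausdorff estimate $\mathcal H[K(x),K(y)]\le\gamma\|x-y\|^2$. Subdividing $[x,y]$ shows that this estimate makes $K$ constant. One may therefore ask whether a better hypothesis would admit real motion, or whether the conclusion (1.2) already forbids it.

For the metric projection, Hölder continuity of order $1/2$ in the Hausdorff distance is classical [7, 8]. Lipschitz stability of a given variational system has been studied by Mordukhovich and Nghia [9], and for moving polyhedra by Bednarczuk and Rutkowski [10]. Wachsmuth [11] obtained sharp uniqueness conditions for translated sets and $C^{1,1}$ potentials, and gave an obstacle-type family whose metric projection is not Lipschitz. These works give criteria or particular counterexamples. We know of no earlier result in which one function $f$ obstructs all motions at once.

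We call $K$ *degenerate* if it is constant, or if its values are points and intervals sliding along their own lines (Definition 2.2). For the classes $\mathcal F_\beta$ of Lipschitz convex functions defined in Section 2, and Hölder estimates that are uniform on bounded sets, we prove three things.

1. For a fixed nondegenerate $K$ and a typical $f\in\mathcal F_\beta$, no exponent above $(1+\beta)/2$ is possible (Theorem 4.1).
2. For a typical $f\in\mathcal F_\beta$, no nondegenerate $K$, even one designed for this $f$, has an exponent above $\max\{3/4,(1+\beta)/2\}$ (Theorem 4.2).
3. Lipschitz translations attain $(1+\beta)/2$, and every Lipschitz convex $f$ admits a moving rectangle attaining all exponents below $3/4$ (Section 5).

Thus no change in the hypotheses on $K$ can extend [5, Theorem 3.1] to a nondegenerate moving set. Section 6 gives the consequences for IMQVI. The use of category follows the study of typical convex bodies and functions, as in [12, 13].

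## 2 Preliminaries

Throughout, $H$ is a real separable Hilbert space with $\dim H\ge2$, and $l>0$ and $\beta\in[0,1)$ are fixed. Let $\mathcal F_\beta$ consist of the convex $l$-Lipschitz functions $f:H\to\mathbb R$ with
$$f(\xi+h)+f(\xi-h)-2f(\xi)\le2l\|h\|^{1+\beta},\quad\forall\xi,h\in H.\tag{2.1}$$
For $\beta=0$ this condition is automatic. For $\beta>0$ it is the usual second-difference form of $\beta$-Hölder continuity of $\nabla f$. Under uniform convergence on bounded sets, $\mathcal F_\beta$ is completely metrizable. A property holds for a *typical* $f$ if it holds outside a meagre subset of $\mathcal F_\beta$.

**Definition 2.1** ([6]) For a nonempty closed convex set $C$, the point $P_C^{f,\rho}z$ is the minimizer of $\frac12\|\xi-z\|^2+\rho f(\xi)$ on $C$.

Since $\rho$ can be absorbed into $f$ and $l$, we take $\rho=1$ until Theorem 6.2 and write $P_C^f$. Put
$$E_z^f(\xi)=\tfrac12\|\xi\|^2+f(\xi)-\langle z,\xi\rangle,\qquad V_C^f(z)=\min_C E_z^f.$$

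**Lemma 2.1** *Let $f,\tilde f\in\mathcal F_0$, $u=P_C^fz$ and $\tilde u=P_C^{\tilde f}z$.*

(i) *$E_z^f(\xi)\ge V_C^f(z)+\frac12\|\xi-u\|^2$ for $\xi\in C$.*

(ii) *$P_C^f$ is monotone and nonexpansive, $\nabla V_C^f=-P_C^f$, and $0\le E_z^f(P_C^fz')-V_C^f(z)\le\|z-z'\|^2$.*

(iii) *$\|u-\tilde u\|\le2l$. If $|f-\tilde f|\le\eta$ at $u$ and $\tilde u$, then $\|u-\tilde u\|^2\le2\eta$ and $|V_C^f(z)-V_C^{\tilde f}(z)|\le\eta$.*

(iv) *If $u'=P_{C'}^fz$, then $\|u-u'\|^2\le(\|u-z\|+l)\,d(u',C)+(\|u'-z\|+l)\,d(u,C')$.*

*Proof* Parts (i) and (ii) are standard facts about proximal mappings. Adding (i) for $f$ and $\tilde f$ gives $\|u-\tilde u\|^2\le(f-\tilde f)(\tilde u)-(f-\tilde f)(u)$. This yields the distance bounds in (iii), and the bound on the values is immediate. Part (iv) is the computation in [5, (3.3)]. □

**Definition 2.2** A *moving set* is a mapping $K:H\to2^H$ with nonempty closed convex values. It is called

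(i) *$(f,\alpha)$-regular* if for each bounded $M\subset H$ there is $k$ with
$$\|P^f_{K(x)}z-P^f_{K(y)}z\|\le k\|x-y\|^\alpha,\quad\forall x,y,z\in M;$$

(ii) *continuous* if $x\mapsto P^f_{K(x)}z$ is continuous for all $f\in\mathcal F_0$ and $z\in H$;

(iii) *collinear* if, whenever $K(x)$ is not a singleton, the sets $K(y)$ for $y$ near $x$ lie in one common straight line;

(iv) *degenerate* if it is constant or collinear.

Continuity of a family $(C_t)_{t\in[0,1]}$ is defined as in (ii).

**Lemma 2.2** *If $K$ is $(f,\alpha)$-regular for some $f\in\mathcal F_0$ and $\alpha>0$, then $K$ is continuous.*

*Proof* Each $u\in K(x)$ equals $P^f_{K(x)}z'$ for $z'\in u+\partial f(u)$. Hence $d(u,K(y))\le k\|x-y\|^\alpha$ when $x,y,u$ range over a bounded set. By Lemma 2.1(iii), $P^{\tilde f}_{K(x)}z$ is locally bounded in $x$ for every $\tilde f\in\mathcal F_0$. Now apply Lemma 2.1(iv) to $\tilde f$. □

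Call $f_0$ *strict* if $f_0=(1-2\delta)f_1+\delta l\sqrt{1+\|\cdot\|^2}$ with $f_1\in\mathcal F_\beta$ and $0<\delta<1/2$. Strict functions are dense in $\mathcal F_\beta$. They are strongly convex on bounded sets, and they satisfy the Lipschitz bound and (2.1) with $(1-\delta)l$ in place of $l$.

**Lemma 2.3** *Let $f_0$ be strict, let $p,a\in H$, let $U$ be a ball, and put $\pi(\xi)=(\langle a,\xi\rangle,E_p^{f_0}(\xi))$. Suppose that $\Gamma_m\in C^2(\mathbb R^2)$ and that, on every bounded set, $\Gamma_m\to0$ in $C^{1,\beta}$ (in $C^1$ if $\beta=0$) and $D^2\Gamma_m\ge-o(1)I$. Then for large $m$ there are $f_m\in\mathcal F_\beta$ with $f_m\to f_0$ and $f_m=f_0+\Gamma_m\circ\pi$ on $U$.*

*Proof* Multiply $\Gamma_m$ by a fixed nonnegative smooth function of compact support that equals $1$ on $\pi(U)$. The hypotheses then hold uniformly on $\mathbb R^2$, with a bound $\varepsilon_m\to0$. Put $f_m=f_0+\Gamma_m\circ\pi$. The perturbation vanishes outside a fixed closed ball. Let $U'$ be the concentric open ball whose radius is larger by $3$, and let $L$ be a Lipschitz constant of $\pi$ on $U'$.

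For $\xi,\xi_0\in U'$,
$$f_m(\xi)\ge f_0(\xi)+\Gamma_m(\pi\xi_0)+\nabla\Gamma_m(\pi\xi_0)\cdot(\pi\xi-\pi\xi_0)-\varepsilon_mL^2\|\xi-\xi_0\|^2,$$
with equality at $\xi_0$. The right side has the form $(1+O(\varepsilon_m))f_0+O(\varepsilon_m)\|\cdot\|^2$ plus an affine function. It is convex on $U'$ for large $m$, uniformly in $\xi_0$. So $f_m$ is convex on $U'$. It is therefore locally convex on $H$, hence convex.

The Lipschitz constant of $\Gamma_m\circ\pi$ is $O(\varepsilon_m)$. Its second differences are $O(\varepsilon_m)\|h\|^{1+\beta}$. For $\|h\|\le1$ this follows from Taylor's formula, because the second differences of $\pi$ have norm at most $(1+2l)\|h\|^{1+\beta}$. For $\|h\|>1$ it follows from $|\Gamma_m|\le\varepsilon_m$. Thus $f_m\in\mathcal F_\beta$ for large $m$. □

## 3 Some properties of generalized $f$-projections along a path of sets

A *path of $K$* is a family $C_t=K((1-t)x^0+tx^1)$, $0\le t\le1$. A closed hyperplane *cuts* a set if the set meets both of its open half-spaces.

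**Lemma 3.1** *If $K$ is continuous and nondegenerate, there are a path of $K$ and a hyperplane $\Pi$ cutting every $C_t$ such that $C_0\cap\Pi\not\subset C_1$.*

*Proof* Suppose not. By continuity, the set of $x$ for which a given hyperplane cuts $K(x)$ is open. Hence a point of $K(x)$ that lies on a cutting hyperplane belongs to $K(y)$ for all $y$ near $x$.

Suppose that some $K(x)$ contains three non-collinear points. Each of them lies on a hyperplane strictly separating the other two. So the set of $y$ for which $K(y)$ contains all three is open. It is closed by continuity, and thus equals $H$. Every point of $K(x)$ belongs to such a triple, so $K(x)\subset K(y)$ for all $y$. Exchanging $x$ and $y$ shows that $K$ is constant.

Otherwise every value lies in a line. If $K(x)$ is not a singleton, two of its relative interior points remain in $K(y)$ for $y$ near $x$, so $K$ is collinear. Both cases contradict nondegeneracy. □

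Given a continuous family $(C_t)$, a function $f\in\mathcal F_0$, a point $p$ and a unit vector $a$, write
$$u_t(\lambda)=P^f_{C_t}(p+\lambda a),\qquad r_t(\lambda)=\langle a,u_t(\lambda)\rangle,\qquad v_t(\lambda)=V^f_{C_t}(p+\lambda a).$$
By Lemma 2.1(ii), $r_t$ is nondecreasing and $1$-Lipschitz, and $v_t'=-r_t$. In this section $1/2<\alpha\le1$, $k>0$, and we consider values of $\lambda$ for which
$$|r_t(\lambda)-r_{t'}(\lambda)|\le k|t-t'|^\alpha,\quad\forall t,t'\in[0,1].\tag{3.1}$$

A *box* is a product $[\sigma,\sigma+s]\times I$, where $s>0$ and $I=[t_-,t_+]\subset[0,1]$ has positive length. We attach to it the numbers
$$w=r_{t_-}(\sigma+s)-r_{t_-}(\sigma),\qquad D=\operatorname*{osc}_{t\in I}v_t(\sigma),\qquad\omega=k|I|^\alpha.$$
We call $w$ its *width*; note that $w\le s$. By (3.1), an increment of $r_t$ changes by at most $2\omega$ as $t$ ranges over $I$. Integrating (3.1) gives
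$$\operatorname*{osc}_{t\in I}\,\big(v_t(\lambda)-v_t(\sigma)\big)\le s\omega,\qquad\lambda\in[\sigma,\sigma+s].\tag{3.2}$$

**Lemma 3.2** *Let $K$ be continuous and nondegenerate. There are a path of $K$ and a bounded open ball $M$ with the following property. Suppose that $f\in\mathcal F_0$, $1/2<\alpha\le1$ and*
$$\|P^f_{C_t}z-P^f_{C_{t'}}z\|\le k|t-t'|^\alpha,\quad\forall t,t'\in[0,1],\ z\in M.\tag{3.3}$$
*Then for every $\Theta>0$ there are $p$, a unit vector $a$ and a box $[0,s]\times I$ with $p+[0,s]a\subset M$, $w>\Theta\omega$ and $D>\Theta s^2$.*

*Proof* Take the path and $\Pi=\{\langle a,\cdot\rangle=b\}$, $\|a\|=1$, from Lemma 3.1, and take $u\in(C_0\cap\Pi)\setminus C_1$. By continuity and compactness of $[0,1]$, there are $\kappa>0$ and bounded families $\xi_t^\pm\in C_t$ with $\pm(\langle a,\xi_t^\pm\rangle-b)\ge2\kappa$.

Given $f$, choose $p\in u+\partial f(u)$. Then $u$ is the unique minimizer of $E_p^f$ on $H$, and
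$$E_p^f(\xi)-E_p^f(u)\le\tfrac12\|\xi-u\|^2+2l\|\xi-u\|.$$
Comparing $u_t(\pm T)$ with $\xi_t^\pm$, we find $T$, independent of $f$, such that $r_t(-T)\le b-\kappa$ and $r_t(T)\ge b+\kappa$ for all $t$. Let $M$ be centered at $0$ with radius $\|u\|+l+T+1$.

Define $\phi_t(r)=\max_{|\lambda|\le T}(v_t(\lambda)+\lambda r)$. If $r=r_t(\lambda)$, the maximum is attained at $\lambda$ and equals $E_p^f(u_t(\lambda))$. Consequently $\phi_0(b)=E_p^f(u)<\phi_1(b)$. So $\int_X(\phi_1-\phi_0)\,dr>0$ for some interval $X\subset[b-\kappa,b+\kappa]$.

Fix an even integer $B$ with $B^{2\alpha-1}\ge16$. We claim that some box in $[-T,T]\times[0,1]$ satisfies
$$w\ge4B\omega,\qquad D\ge2s\omega.\tag{3.4}$$
Suppose not. Let $I=[t,t+\tau]$ with $\tau$ small, and put $\omega=k\tau^\alpha$. Divide $[-T,T]$ into intervals on each of which $r_{t+\tau}$ increases by an amount between $5B\omega$ and $10B\omega$. The resulting boxes have width at least $4B\omega$, so they have $D<2s\omega$. By (3.2), $|v_{t+\tau}-v_t|\le3s\omega$ on such an interval of length $s$.

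For $r=r_{t+\tau}(\lambda)$ we have $\phi_{t+\tau}(r)-\phi_t(r)\le v_{t+\tau}(\lambda)-v_t(\lambda)$. Therefore
$$\int_X(\phi_{t+\tau}-\phi_t)\,dr\le\sum10B\omega\cdot3s\omega=60BTk^2\tau^{2\alpha}.$$
Take $\tau=1/n$, add over $n$ consecutive intervals and let $n\to\infty$. Since $2\alpha>1$, we obtain $\int_X(\phi_1-\phi_0)\,dr\le0$. This contradiction proves the claim.

Now start from a box satisfying (3.4). Among the $B$ equal parts of $[\sigma,\sigma+s]$, choose one on which $r_{t_-}$ increases by at least $w/B$. At its left endpoint, $v_t$ has oscillation at least $D/2$ on $I$, by (3.2). So $I$ contains $B^2/4$ non-overlapping intervals on each of which this oscillation is at least $2D/B^2$. Choose the shortest. The new box satisfies
$$s'=\frac sB,\qquad w'\ge\frac w{2B},\qquad D'\ge\frac{2D}{B^2},\qquad\omega'\le4B^{-2\alpha}\omega\le\frac\omega{4B}.$$
Each of $w/\omega$, $D/s^2$ and $D/(s\omega)$ is at least doubled. Iterate this step, and finally replace $p$ by $p+\sigma a$. □

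The next subdivision ties the choice of the $\lambda$-interval to the value of $v_t$. This will let us construct a perturbation of $f$ without knowing the sets.

**Lemma 3.3** *Let $B$ be a multiple of $8$ with $Q:=B^{2\alpha-1}/32\ge1$. Put $s_i=sB^{-i}$ and $h_i=20s_i^2$. Suppose that a box $[0,s]\times I_0$ satisfies $w_0\ge4B\omega_0$ and $D_0\ge2Bh_0$. Then there are digits $j_i\in\{0,\dots,B-1\}$ and nested boxes $[\sigma_i,\sigma_i+s_i]\times I_i$, with*
$$\sigma_0=0,\qquad\sigma_{i+1}=\sigma_i+j_is_{i+1},\tag{3.5}$$
*such that, for all $i\ge0$,*
$$w_i\ge(4B)^{-i}w_0,\qquad w_i\ge4BQ^i\omega_i,\qquad D_i\ge2Bh_i,\tag{3.6}$$
$$v_t(\sigma_i)/h_i\in[j_i+\tfrac14,j_i+\tfrac34]+B\mathbb Z,\quad\forall t\in I_{i+1}.\tag{3.7}$$

*Proof* Suppose that box $i$ has been constructed. Since $D_i\ge2Bh_i$, for each digit $j$ there is a closed interval $J_j\subset I_i$ which $t\mapsto v_t(\sigma_i)/h_i$ maps onto $[n+\frac14,n+\frac34]$ for some $n\equiv j\pmod B$. These intervals are disjoint.

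We have $\omega_i\le w_i\le s_i$. By (3.2), the oscillation of $v_t(\sigma_i+js_{i+1})$ on $J_j$ is therefore at least
$$h_i/2-s_i^2\ge h_i/4=(B/8)\cdot2Bh_{i+1}.$$
So $J_j$ contains $B/8$ non-overlapping intervals on each of which it is at least $2Bh_{i+1}$.

This gives $B^2/8$ candidate boxes with non-overlapping time intervals. The mean of their widths $w'$ is at least $w_i/B-2\omega_i\ge w_i/(2B)$. By concavity, the mean of their numbers $\omega'$ is at most $(8/B^2)^\alpha\omega_i\le\omega_i/(4BQ)$. Hence one candidate satisfies
$$w'\ge\frac{w_i}{4B}+Q\,\frac{w_i}{\omega_i}\,\omega'.$$
Take it as box $i+1$. □

For a second function $f_0\in\mathcal F_0$, write
$$E_\lambda=E^{f_0}_{p+\lambda a},\qquad u_t^0(\lambda)=P^{f_0}_{C_t}(p+\lambda a).$$
A box $[\sigma,\sigma+s]\times I$ *crosses the level $e$* if there are $t',t''\in I$ with
$$E_{\sigma-s}(u^0_{t'}(\lambda))<e<E_{\sigma-s}(u^0_{t''}(\lambda)),\quad\forall\lambda\in[\sigma,\sigma+s].$$

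**Lemma 3.4** *In Lemma 3.3, suppose that $\|u_t(\lambda)\|\le R$ on box $0$. Let $U$ be the closed ball of radius $R+2l+1$ about $0$, and suppose that $|f-f_0|\le s_m^2$ on $U$. Then, on box $m$,*
$$|E_{\sigma_i}(u_t^0(\lambda))-v_t(\sigma_i)|\le2s_i^2,\qquad0\le i\le m,\tag{3.8}$$
*and box $m$ crosses a level $e\in h_m\mathbb Z$.*

*Proof* We have $\|u_t^0(\lambda)\|\le R+2l$ on box $0$. On box $m$ we have $|\lambda-\sigma_i|\le s_i$, so Lemma 2.1(ii) and (iii) give (3.8).

Also on box $m$, $|\langle a,u_t^0(\lambda)\rangle-r_t(\lambda)|\le2s_m$, and $r_t(\lambda)$ differs from its value at a fixed corner by at most $s_m+\omega_m\le2s_m$. Since $E_{\sigma_m-s_m}=E_{\sigma_m}+s_m\langle a,\cdot\rangle$, the function
$$E_{\sigma_m-s_m}(u_t^0(\lambda))-v_t(\sigma_m)$$
stays within $6s_m^2$ of a constant. The last assertion follows from $D_m>h_m+12s_m^2$. □

Adding a crease along a level that is crossed limits the width of the box.

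**Lemma 3.5** *Let $[\sigma,\sigma+s]\times I$ cross the level $e$, and let $f$ satisfy (3.1) there. Put $E=E_{\sigma-s}$. Let $c,\eta>0$, and let $N\ge1/c$ be an integer. Suppose that*
$$|f-f_0-c(E-e)_+|\le\eta\tag{3.9}$$
*on the closed ball of radius $3\sqrt\eta$ about $u_t^0(\lambda)$ whenever $(\lambda,t)$ lies in the box and $E(u_t^0(\lambda))=e$. Then*
$$w\le12N\sqrt\eta+3N^{1-\alpha}\omega.\tag{3.10}$$
*If $f_0$ also satisfies (3.1), the same bound holds for the width computed with $f_0$.*

*Proof* For $\sigma\le\lambda<\lambda'$, minimality of $u_t^0(\lambda)$ gives
$$E(u_t^0(\lambda'))-E(u_t^0(\lambda))\ge(\lambda-\sigma+s)\langle a,u_t^0(\lambda')-u_t^0(\lambda)\rangle\ge0.$$
Put $\lambda_n=\sigma+ns/N$ for $0\le n\le N$. Let $t_n$ be the first time, on the way from $t'$ to $t''$, at which $E(u_t^0(\lambda_n))=e$. By the inequality above, the sequence $(t_n)$ is monotone.

Fix $n$, and write $u=u^0_{t_n}(\lambda_n)$ and $\mu=\lambda_n-\sigma+s\ge s$. For $0\le\varepsilon\le c$,
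$$G:=E+c(E-e)_+-(1+\varepsilon)\mu\langle a,\cdot\rangle\ \ge\ (1+\varepsilon)E_{\lambda_n}-\varepsilon e,$$
with equality at $u$. Thus $G(\xi)\ge G(u)+\frac12\|\xi-u\|^2$ on $C_{t_n}$.

Let $\lambda=\lambda_n+\varepsilon\mu$. By (3.9), the convex function $E^f_{p+\lambda a}$ differs from $G$ by at most $\eta$ on the ball of radius $3\sqrt\eta$ about $u$. It therefore exceeds its value at $u$ at every point of $C_{t_n}$ on the boundary of this ball. Hence its minimizer satisfies $\|u_{t_n}(\lambda)-u\|\le3\sqrt\eta$.

This applies to $\lambda=\lambda_n$ and, since $s/N\le c\mu$, to $\lambda=\lambda_{n+1}$ when $n<N$. Telescoping gives
$$\begin{aligned}r_{t_N}(\lambda_N)-r_{t_0}(\lambda_0)&=\sum_{n<N}\big[r_{t_n}(\lambda_{n+1})-r_{t_n}(\lambda_n)\big]+\sum_{n<N}\big[r_{t_{n+1}}(\lambda_{n+1})-r_{t_n}(\lambda_{n+1})\big]\\&\le6N\sqrt\eta+k\sum_{n<N}|t_{n+1}-t_n|^\alpha\\&\le6N\sqrt\eta+N^{1-\alpha}\omega.\end{aligned}$$
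Replacing $f$ by $f_0$ on the left changes it by at most $6\sqrt\eta$. Replacing $t_0$ and $t_N$ by $t_-$ changes it by at most $2\omega$. Both assertions follow. □

## 4 The rigidity results

Let $(1+\beta)/2<\alpha<1$. We can then choose $\gamma$ with
$$\frac{2\beta}{1-\beta}<\gamma<\frac{2\alpha-1}{1-\alpha}.$$
The right side exceeds $2$ exactly when $\alpha>3/4$, and in that case we also require $\gamma>2$. Fix a multiple $B$ of $8$ so large that
$$Q=B^{2\alpha-1}/32>B^{\gamma(1-\alpha)},\qquad B^{\gamma(1-\beta)}>(5B)^{2\beta}.$$
Put
$$c_m=B^{-\gamma m},\qquad N_m=\lceil1/c_m\rceil,\qquad d_m=c_m(5B)^{-2m},\qquad\eta_m=2c_md_m.$$
Then $c_md_m^{-\beta}\to0$, $N_m\sqrt{\eta_m}=O((5B)^{-m})$ and $N_m^{1-\alpha}=o(Q^m)$. By (3.6), the boxes of Lemma 3.3 satisfy
$$w_m>12N_m\sqrt{\eta_m}+3N_m^{1-\alpha}\omega_m,\quad\forall m\ge m_0,\tag{4.1}$$
where $m_0$ depends only on $\alpha,\gamma,B$ and a positive lower bound for $w_0$.

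Let $\psi_m$ be the convolution of $y\mapsto y_+$ with the symmetric triangular probability density on $[-d_m,d_m]$. Then $\psi_m\in C^2(\mathbb R)$ and
$$0\le\psi_m(y)-y_+\le d_m,\qquad0\le\psi_m'\le1,\qquad0\le\psi_m''\le1/d_m.$$
In particular, the $\beta$-Hölder seminorm of $\psi_m'$ is at most $d_m^{-\beta}$.

**Theorem 4.1** *Let $K$ be a nondegenerate moving set. For a typical $f\in\mathcal F_\beta$, $K$ is not $(f,\alpha)$-regular for any $\alpha>(1+\beta)/2$.*

*Proof* By Lemma 2.2 we may assume that $K$ is continuous. Take the path and the ball from Lemma 3.2. For rational $\alpha\in((1+\beta)/2,1)$ and $k\in\mathbb N$, let $\mathcal M$ be the set of $f\in\mathcal F_\beta$ satisfying (3.3). It is closed by Lemma 2.1(iii), and it suffices to show that its interior is empty.

Otherwise the interior contains a strict function $f_0$. Apply Lemmas 3.2–3.4 with $f=f_0$. Box $m$ crosses a level $e_m$, and the sequence $(e_m)$ is bounded. The convex functions
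$$\Gamma_m(r,y)=c_m\psi_m\big(y-(\sigma_m-s_m)r-e_m\big)$$
satisfy the hypotheses of Lemma 2.3. For large $m$ we thus obtain $f_m\in\mathcal M$ with
$$f_m=f_0+c_m\psi_m(E_{\sigma_m-s_m}-e_m)\quad\text{on }U.$$
Lemma 3.5 applies to box $m$ with $f_m,c_m,\eta_m,N_m$. Its bound for the width computed with $f_0$ contradicts (4.1). □

In the next theorem the exceptional set of functions does not depend on $K$.

**Theorem 4.2** *A typical $f\in\mathcal F_\beta$ has the following property: every moving set that is $(f,\alpha)$-regular for some*
$$\alpha>\max\Big\{\frac34,\frac{1+\beta}2\Big\}$$
*is degenerate.*

*Proof* **Step 1: a countable family of exceptional sets.** Fix a rational $\alpha<1$ above the threshold, together with its numbers $\gamma>2$ and $B$. Fix positive rationals $s,k,R$. Take $p$ from a countable dense subset of $H$ and $a$ from a countable dense subset of the unit sphere.

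Let $\mathcal N$ be the set of $f\in\mathcal F_\beta$ for which some continuous family $(C_t)$ satisfies, on the box $[0,s]\times[0,1]$, condition (3.1) and
$$\|u_t(\lambda)\|\le R,\qquad w\ge4Bk,\qquad D\ge40Bs^2.$$

Suppose that some nondegenerate $K$ is $(f,\alpha)$-regular. Lemmas 2.2 and 3.2 provide a box with $w>40B\omega$ and $D>40Bs^2$. These strict inequalities, and the inclusion $p+[0,s]a\subset M$, survive small changes of $p,a,s$. Rescale the time interval to $[0,1]$ and choose a rational $k$ slightly larger than $\omega$. We see that $f$ belongs to one of the countably many sets $\mathcal N$. It remains to prove that each $\mathcal N$ is nowhere dense.

**Step 2: one perturbation for all families.** Let $f_0$ be strict, and define $s_i,h_i,U$ as in Lemmas 3.3 and 3.4. Below, $C$ denotes constants independent of $m$.

Choose a smooth $\vartheta:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. Let $W_m$ be the $h_m$-periodic function that equals $\vartheta(y/h_m)\psi_m(y)$ for $|y|\le h_m/2$. Since $d_m=o(h_m)$, for large $m$ we have
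$$0\le W_m\le h_m,\qquad|W_m'|\le C,\qquad-C/h_m\le W_m''\le C/d_m.$$

Choose also a smooth $B$-periodic $\chi:\mathbb R\to[0,1]$ supported in $(0,1)+B\mathbb Z$ and equal to $1$ on $[\frac18,\frac78]$. Define
$$\Gamma_m(r,y)=c_m\sum_{j_0,\dots,j_{m-1}}W_m\big(y-(\sigma_m-s_m)r\big)\prod_{i<m}\chi\Big(\frac{y-\sigma_ir}{h_i}-j_i\Big),\tag{4.2}$$
where the sum runs over all words of digits and the $\sigma_i$ are determined from the word by (3.5).

If two words first differ at index $i$, they have the same $\sigma_i$, so their $i$th factors have disjoint supports. Hence the terms of (4.2) have pairwise disjoint supports. Moreover, $\sum_{i<m}h_i^{-1}\le h_m^{-1}$. Each product therefore has gradient at most $C/h_m$ and Hessian at most $C/h_m^2$ in norm. It follows that
$$|\Gamma_m|\le c_mh_m,\qquad|\nabla\Gamma_m|\le Cc_m,\qquad-C\frac{c_m}{h_m}I\le D^2\Gamma_m\le C\frac{c_m}{d_m}I.$$

The $\beta$-Hölder seminorm of $\nabla\Gamma_m$ is thus at most $Cc_md_m^{-\beta}\to0$. Since $\gamma>2$, we also have $c_m/h_m\to0$. Lemma 2.3 gives $f_m\in\mathcal F_\beta$ with $f_m\to f_0$ and $f_m=f_0+\Gamma_m\circ\pi$ on $U$.

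**Step 3: a neighborhood of $f_m$ misses $\mathcal N$.** Let $m$ be large, depending only on $f_0$ and the parameters of $\mathcal N$. Suppose that $f\in\mathcal N$ and $|f-f_m|\le c_md_m$ on $U$. Then $|f-f_0|\le s_m^2$ on $U$.

Apply Lemmas 3.3 and 3.4 to $f$ and its family. They give a word $j_0,\dots,j_{m-1}$ and a level $e\in h_m\mathbb Z$ crossed by box $m$. Let $(\lambda,t)$ lie in this box, and suppose that $u=u_t^0(\lambda)$ satisfies $E_{\sigma_m-s_m}(u)=e$. By (3.7) and (3.8),
$$E_{\sigma_i}(u)/h_i-j_i\in[\tfrac3{20},\tfrac{17}{20}]+B\mathbb Z,\qquad i<m.$$

The ball of radius $3\sqrt{\eta_m}=o(h_m)$ about $u$ lies in $U$, where the functions $E_\lambda$, $|\lambda|\le s$, are uniformly Lipschitz. Throughout this ball, all the factors $\chi$ of our word consequently equal $1$, and $|E_{\sigma_m-s_m}-e|\le h_m/4$. So on this ball
$$\Gamma_m\circ\pi=c_m\psi_m(E_{\sigma_m-s_m}-e).$$
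Thus (3.9) holds with $c_m$ and $\eta_m$. Lemma 3.5 now contradicts (4.1), in which $m_0$ is uniform because $w_0\ge4Bk$.

Every strict function is therefore a limit of points outside the closure of $\mathcal N$. Hence $\mathcal N$ is nowhere dense. □

## 5 Optimality of the exponents

The first estimate is a routine variant of the usual argument for translated sets; compare [11, Lemma 3.5] for $C^{1,1}$ potentials.

**Theorem 5.1** *For $f\in\mathcal F_\beta$, a nonempty closed convex set $C$ and $z,h\in H$,*
$$\|P^f_{C+h}z-P^f_Cz\|^2\le\|h\|^2+4l\|h\|^{1+\beta}.$$
*In particular, $K(x)=m(x)+C$ is $(f,(1+\beta)/2)$-regular whenever $m$ is Lipschitz.*

*Proof* Put $u=P_C^fz$ and $v=P^f_{C+h}z$. Test their optimality conditions with $v-h$ and $u+h$, respectively, and add. For suitable $u^*\in\partial f(u)$ and $v^*\in\partial f(v)$, this gives
$$\|v-u\|^2\le\langle v-u,h\rangle+\langle v^*-u^*,u+h-v\rangle.$$
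By convexity and (2.1),
$$\langle u^*,v-u\rangle+\langle v^*,u+h-v\rangle\le f(u+h)-f(u)\le\langle u^*,h\rangle+2l\|h\|^{1+\beta}.$$
Hence $\langle v^*-u^*,u+h-v\rangle\le2l\|h\|^{1+\beta}$, and Young's inequality gives the result. □

For $\beta<1/2$ one can do better by adapting the direction and the speed of the motion to $f$.

**Theorem 5.2** *For every $f\in\mathcal F_0$ there are orthonormal vectors $e_1,e_2$ and an increasing homeomorphism $\tau$ of $[0,1]$ such that the rectangles*
$$C_t=\{re_1+ye_2:\ |r|\le1,\ -1\le y\le\tau(t)\}$$
*satisfy, for every $0<\alpha<3/4$,*
$$\sup_{z\in H}\|P^f_{C_t}z-P^f_{C_{t'}}z\|\le k_\alpha|t-t'|^\alpha.$$
*Thus $K(x)=C_{\min\{1,\|x\|\}}$ is nondegenerate and $(f,\alpha)$-regular for all such $\alpha$.*

*Proof* Restricting $f$ to a plane through $0$, we may assume that $H=\mathbb R^2$. Put $\varphi=\frac12\|\cdot\|^2+f$, and define $\varphi_n$ in the same way from standard mollifications of $f$. For a unit vector $e_1$, let $e_2$ be its rotation by $\pi/2$.

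Let $X(\zeta,y)$ minimize $r\mapsto\varphi(re_1+ye_2)-\zeta r$ on $\mathbb R$, and define $X_n$ from $\varphi_n$. These functions are nondecreasing and $1$-Lipschitz in $\zeta$, and they differ from $\zeta$ by at most $l$. By Lemma 2.1(iii), $X_n\to X$ uniformly.

Put $Z=[-1-l,1+l]$, and let $\Omega$ be the disc of radius $2+2l$ about $0$. Implicit differentiation gives $\partial_\zeta X_n=1/\partial_{11}\varphi_n$ and $\partial_yX_n=-\partial_{12}\varphi_n/\partial_{11}\varphi_n$. For $2\le q<3$, a change of variables yields
$$\int_{Z\times[0,1]}|\partial_yX_n|^q\le\int_\Omega|\partial_{12}\varphi_n|^q(\partial_{11}\varphi_n)^{1-q}.\tag{5.1}$$

At a given point, let $\kappa$ be the larger eigenvalue of $D^2\varphi_n$, and let $\theta$ be the angle between $e_1$ and an eigenvector for the smaller one. Then $\partial_{11}\varphi_n\ge\kappa\sin^2\theta$ and $|\partial_{12}\varphi_n|\le\kappa|\sin\theta|$. The integrand on the right of (5.1) is at most $\kappa|\sin\theta|^{2-q}$, which is integrable in $\theta$ because $q<3$.

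By the divergence theorem, $\int_\Omega\kappa\le\int_\Omega\Delta\varphi_n$ is bounded independently of $n$. So the average of (5.1) over $e_1$ is bounded. Fatou's lemma and weak compactness show that $\partial_yX\in L^q(Z\times[0,1])$ for almost every $e_1$. Fix a direction for which this holds along a sequence $q_j\uparrow3$, and put $\mu_q(y)=\int_Z|\partial_yX|^q\,d\zeta$.

Let $\bar X$ be $X$ truncated to $[-1,1]$. For $0\le y<y'\le1$, the function $\bar X(\cdot,y')-\bar X(\cdot,y)$ is $1$-Lipschitz and vanishes outside $Z$. If $\delta$ is its supremum norm, then for $q=q_j$,
$$\tfrac12\delta^{q+1}\le\int_Z|X(\zeta,y')-X(\zeta,y)|^q\,d\zeta\le(y'-y)^{q-1}\int_y^{y'}\mu_q.$$
Choose $\varepsilon_j>0$ such that $\mu=1+\sum_j\varepsilon_j\mu_{q_j}$ is integrable. Set $S(y)=\int_0^y\mu\big/\int_0^1\mu$ and $\tau=S^{-1}$. Then $\tau$ is Lipschitz and
$$\delta\le C_j\,|S(y')-S(y)|^{q_j/(q_j+1)}.\tag{5.2}$$

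Finally, fix $z$. Let $y^*$ be the second coordinate of its $f$-projection onto the half-strip $\{|r|\le1,\ y\ge-1\}$. By convexity,
$$P^f_{C_t}z=\bar X(\langle z,e_1\rangle,y_t)\,e_1+y_te_2,\qquad y_t=\min\{\tau(t),y^*\}.$$
If $y^*\le0$, this is constant in $t$. Otherwise $|S(y_t)-S(y_{t'})|\le|t-t'|$, and (5.2) applies. Since $q_j/(q_j+1)\to3/4$, the theorem follows. □

**Remark 5.1** Theorems 5.1 and 5.2 show that neither threshold in Section 4 can be lowered. For $\beta\ge1/2$, the threshold of Theorem 4.2 is attained. For $\beta<1/2$, we do not know whether every $f$ admits a nondegenerate moving set with exponent exactly $3/4$. The proof of Theorem 5.1 also works for $\beta=1$ and then gives a Lipschitz estimate, so the exclusion of Lipschitz motion requires $\beta<1$.

## 6 Consequences for IMQVI

We first describe all moving sets that satisfy (1.2) globally for a typical $f$.

**Theorem 6.1** *For a typical $f\in\mathcal F_\beta$, the following are equivalent for every moving set $K$ and every $k\ge0$:*

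(i) *$\|P^f_{K(x)}z-P^f_{K(y)}z\|\le k\|x-y\|$ for all $x,y,z\in H$;*

(ii) *$K$ is degenerate and $\mathcal H[K(x),K(y)]\le k\|x-y\|$ for all $x,y\in H$.*

*The implication* (ii)$\Rightarrow$(i) *holds for every $f\in\mathcal F_0$.*

*Proof* Assume (i). Degeneracy follows from Theorem 4.2. Every point of $K(x)$ has the form $P^f_{K(x)}z$, which gives the Hausdorff estimate.

Assume (ii); the constant case is trivial. Fix $z$ and put $u(x)=P^f_{K(x)}z$. If $K(x)$ is a singleton, then $\|u(y)-u(x)\|\le\mathcal H[K(x),K(y)]$. Otherwise, for $y$ near $x$, the sets $K(y)$ are intervals in a common line. Then $u(y)$ is the point of $K(y)$ nearest to the minimizer of $E_z^f$ on that line, and the same inequality holds. So the pointwise Lipschitz constant of $u$ is at most $k$ everywhere, which gives (i). □

The error bounds in [5, Theorems 5.1 and 5.3] require (1.2) only for $z$ in the range of $A-\rho g$, for all large $\rho$. In the following cases this restriction does not help.

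**Theorem 6.2** *A typical $f\in\mathcal F_\beta$ has the following property. Let $A,g:H\to H$ be Lipschitz, and assume one of these conditions:*

(a) *$g$ is strongly monotone;*

(b) *$\dim H<\infty$, and $\langle Ax-Ay,g(x)-g(y)\rangle\ge\mu\|x-y\|^2$ for some $\mu>0$ and all $x,y$.*

*If, for all sufficiently large $\rho$, a moving set $K$ satisfies (1.2) for all $x,y\in H$ and $z\in(A-\rho g)(H)$, then $K$ is degenerate.*

*Proof* Multiplication by $\rho$ is a homeomorphism of $\mathcal F_\beta$ onto the corresponding class with constant $\rho l$. For a typical $f$, the conclusion of Theorem 4.2 therefore holds for $\rho f$ for every positive integer $\rho$. It suffices to show that $A-\rho g$ is onto for large $\rho$.

Under (a), $\rho g-A$ is Lipschitz and strongly monotone for large $\rho$, hence onto. Under (b), $\|g(x)-g(y)\|\ge(\mu/\operatorname{Lip}A)\|x-y\|$. For large $\rho$, the continuous map $A-\rho g$ thus does not decrease distances. Its range is closed, and it is open by invariance of domain. □

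**Remark 6.1** In the setting of Theorem 6.2, suppose that one value $K(x)$ contains three non-collinear points. Then $K$ is constant, and (1.1) is an inverse mixed variational inequality over a fixed set. The error bounds of [5] are not contradicted. To apply them in this setting to a nondegenerate moving set, one must use a property of $f$ that typical members of $\mathcal F_\beta$ lack, such as a Lipschitz gradient.
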